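# The number of Lagrange multipliers needed for approximate duality in set optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a nearly convexlike set optimization problem with a bounded objective map into $\mathbb R^d$ and a cone constraint in $\mathbb R^m$. The right-hand side ranges over a compact set of Slater points. Multipliers are positive linear maps whose values may be differences of sets, and no strong minimum is assumed. We determine how many multipliers are needed so that, for every right-hand side, one of them recovers the whole optimal value set up to $\varepsilon$. For every $m$, the worst-case order is $\varepsilon^{-m/2}$ if $d=1$, $\varepsilon^{-3m/4}$ if $d=2$, $(\varepsilon\log(1/\varepsilon))^{-m}$ if $d=3$, and $\varepsilon^{-m}$ if $d\ge4$. For $d=2,3$ we also find the worst-case order of the mean error in the first order expansion of the optimal value set.

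**Mathematics Subject Classification.** 49J53, 90C46, 90C31, 52A27.

**Keywords.** Set optimization, approximate Lagrangian duality, linear multipliers, sensitivity, saddle points.

## 1. Introduction

A Lagrange multiplier of a convex program certifies the optimal value, and it still gives a nearly exact lower bound after a small change of the right-hand side. For a scalar program with $m$ constraints, $O(\varepsilon^{-m/2})$ multipliers keep the duality gap below $\varepsilon$ on a compact set of Slater points. This is the approximation theorem of Dudley [4] and Bronshtein and Ivanov [2], applied to the value function. We study the same question when the optimal value is a set.

Let $F:X\rightrightarrows\mathbb R^d$ and $G:X\rightrightarrows\mathbb R^m$, where the image spaces are ordered by cones $K$ and $C$. For $z\in\mathbb R^m$ consider the problem
$$(\mathrm P_z)\qquad \text{WMin } F(x)\quad\text{subject to}\quad x\in M(z):=\{x\in X: G(x)\cap(z-C)\ne\emptyset\}.$$

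In the vector approach a multiplier supports one point of the optimal value set. Such multipliers were obtained by Corley [3], by Song [18] for nearly convexlike maps, and by Rong and Wu [17] for approximate solutions. The recent process multipliers of García-Castaño and Melguizo-Padial [6] are also attached to one point. Hamel and Löhne [8] recover the whole value set from a family of dual variables. For the set relations of Kuroiwa [11], Hernández and Rodríguez-Marín [9] proved duality results with affine multipliers. Lalitha and Dhingra [12] obtained approximate duality with linear multipliers, provided that the optimal image set has a strong minimum, and asked whether this condition can be relaxed.

Our aim is a sharp form of approximate duality in which one linear multiplier bounds the whole value set. Example 2.3 shows that, without a strong minimum, multipliers with values in $\mathbb R^d$ cannot do this in general. We therefore allow their values to be differences of sets, in the sense of Rådström [15]. Suppose that $(F,G)$ is nearly convexlike, as in [12], and that $F(X)$ is bounded. Let $N(\varepsilon)$ be the least number of multipliers such that, for each $z$ in a compact set of Slater points, one of them has duality gap at most $\varepsilon$. Theorems 5.1 and 5.2 determine the worst-case order of $N(\varepsilon)$, up to constant factors, for all $d$ and $m$:

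| $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| $\varepsilon^{-m/2}$ | $\varepsilon^{-3m/4}$ | $(\varepsilon\log(1/\varepsilon))^{-m}$ | $\varepsilon^{-m}$ |

The last order follows from Lipschitz continuity alone, so for $d\ge4$ convexity gives no gain in the worst case. For $d\geq2$ we know of no earlier bounds beyond the scalar lower bound and the Lipschitz upper bound.

Several ideas come from convex geometry. Our coverings use Macbeath regions, as in Ewald, Larman and Rogers [5], and Lemma 3.3 adapts the pairing of primal and polar regions in [1]. The special role of low dimensions is related to the work of Pavlica and Zajíček on the Morse–Sard theorem for d.c. functions [13] and on segments in convex surfaces [14]. Lemma 4.1 is a quantitative Sard-type estimate in the spirit of Yomdin [20]. The examples for $d\ge3$ build on the Cantor constructions of Whitney [19] and Grinberg [7].

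The paper is organized as follows. Section 2 contains the preliminaries. In Section 3 we control the optimal value map by one scalar convex function. Section 4 gives the finer estimates needed for $d=3$. The duality theorem and its sharpness are proved in Section 5. Section 6 treats exact multipliers and approximate saddle points.

## 2. Preliminaries

Let $Y=\mathbb R^d$, $Z=\mathbb R^m$ and $k=d-1$. The cones $K\subset Y$ and $C\subset Z$ are closed, convex and pointed, with nonempty interiors and dual cones $K^+$, $C^+$. Fix $e\in\operatorname{int}K$, take it as the last basis vector, and put
$$B=\{\varphi\in K^+:\varphi(e)=1\}.$$
Dropping the last coordinate identifies $B$ with a convex body in $\mathbb R^k$.

Throughout the paper we assume that $F$ and $G$ have nonempty values, that $F(X)$ lies in the ball of radius $R$, and that $(F,G)$ is nearly $(K\times C)$-convexlike. The last condition means that
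$$\Gamma=\operatorname{cl}\bigcup_{x\in X}(F(x)+K)\times(G(x)+C)$$
is convex. The set of Slater points is $\Omega=G(X)+\operatorname{int}C$, and $S$ is a nonempty compact subset of $\Omega$.

We write $a\lesssim b$ if $a$ is at most a constant times $b$, and $a\asymp b$ if also $b\lesssim a$. These constants, the positive constants $c,c_1$, and the meaning of "small" depend only on $d,m,K,e,R$, an upper bound for $\operatorname{diam}S$ and a lower bound for $\operatorname{dist}(S,Z\setminus\Omega)$. The Lebesgue measure of a set $E$ is $|E|$.

Recall that $A\le^lA'$ means $A'\subset A+K$, and $A<^lA'$ means $A'\subset A+\operatorname{int}K$. Put $\sigma_A(\varphi)=\inf\varphi(A)$ for $\varphi\in B$. If $A+K$ is closed and convex, then $A\le^lA'$ is equivalent to $\sigma_A\le\sigma_{A'}$. The optimal value set of $(\mathrm P_z)$ and its support function are
$$V(z)=\operatorname{cl}(F(M(z))+K),\qquad v(z,\varphi)=\sigma_{V(z)}(\varphi).$$

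**Lemma 2.1.** *The set $\Omega$ is open and convex, $V(z)$ is convex for $z\in\Omega$, and $v(\cdot,\varphi)$ is convex on $\Omega$. If $-\psi$ is a subgradient of $v(\cdot,\varphi)$ at $z\in\Omega$, then $\psi\in C^+$ and*
$$\varphi(y)+\psi(u-z)\ge v(z,\varphi)\qquad(x\in X,\ y\in F(x),\ u\in G(x)).\tag{2.1}$$

*Proof.* The set $\Omega$ is the sum of $\operatorname{int}C$ and the projection of $\Gamma$ to $Z$, so it is open and convex. Let $\Gamma_z=\{y:(y,z)\in\Gamma\}$. From the definitions, $\Gamma_{z-a}\subset V(z)\subset\Gamma_z$ for $a\in\operatorname{int}C$. If $z\in\Omega$, there is a point $(y_0,z-a)\in\Gamma$ with $a\in\operatorname{int}C$. Joining it to a point $(y,z)\in\Gamma$ shows that $y\in V(z)$. Hence $V(z)=\Gamma_z$ on $\Omega$. The function $z\mapsto\inf\varphi(\Gamma_z)$ is convex on $Z$ and nonincreasing along $C$, which gives the remaining assertions. ∎

Let $\mathcal Y$ be the space of continuous functions on $B$, with the pointwise order and the maximum norm. It contains $\sigma_A-\sigma_{A'}$ for all nonempty compact convex sets $A,A'$. We identify $y\in Y$ with the affine function $\varphi\mapsto\varphi(y)$. Let $\mathscr L_+(Z,\mathcal Y)$ be the set of linear maps $T:Z\to\mathcal Y$ with $Tu\ge0$ for $u\in C$. The Lagrangian and the dual map are
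$$L(x,T,z)=\sigma_{F(x)}+\inf_{u\in G(x)}T(u-z),\qquad \Phi(T,z)=\inf_{x\in X}L(x,T,z),$$
with infima taken pointwise on $B$. If $T$ has values in $Y$, then $L(x,T,0)=\sigma_{F(x)+T(G(x))}$, which represents the Lagrangian of [12]. Since $L(x,T,z)\le\sigma_{F(x)}$ for $x\in M(z)$, weak duality holds:
$$\Phi(T,z)\le\sigma_{V(z)}.$$
Note also that $\Phi(T,z+h)=\Phi(T,z)-Th$.

**Definition 2.2.** A map $T\in\mathscr L_+(Z,\mathcal Y)$ is an *$\varepsilon$-multiplier* for $(\mathrm P_z)$ if $\Phi(T,z)\ge\sigma_{V(z)}-\varepsilon$. We denote by $N(\varepsilon)$ the least size of a family containing an $\varepsilon$-multiplier for $(\mathrm P_z)$ for every $z\in S$.

The next example explains why we enlarge $Y$.

**Example 2.3.** Let $A\subset-K$ be nonempty, compact and convex. Take $X=[-1,1]$, $F(x)=(1+x)A$, $G(x)=\{x\}$ and $C=\mathbb R_+$. Then $V(0)=A+K$ and $\Phi(T,0)=\sigma_A-|\sigma_A+T(1)|$. Thus $Y$-valued $\varepsilon$-multipliers for $(\mathrm P_0)$ exist for all $\varepsilon>0$ exactly when $\sigma_A$ is affine, that is, when $A$ has a strong minimum (a point $\hat a\in A$ with $A\subset\hat a+K$).

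Our results are expressed through the function
$$\Theta_d(\varepsilon)=\begin{cases}\varepsilon^{(d+1)/2},&d=1,2,\\ \varepsilon^2\log^2(1/\varepsilon),&d=3,\\ \varepsilon^2,&d\ge4.\end{cases}$$
We use standard facts on subdifferentials, approximate subdifferentials and Moreau envelopes from [10].

## 3. Second differences of the optimal value

The function $v$ is bounded on $\Omega\times B$. Hence the functions $v(\cdot,\varphi)$ have a common Lipschitz constant $\Lambda\lesssim1$ on a compact convex neighbourhood $S_1\subset\Omega$ of $S$. We replace $v$ by
$$\min_{z'\in S_1}\{v(z',\varphi)+\Lambda|z-z'|\},$$
which does not change it on $S_1\times B$. Now $v$ is convex and $\Lambda$-Lipschitz in $z\in Z$. In the variable $\varphi$ it is the restriction of a concave $R$-Lipschitz function on $\mathbb R^k$.

Let $S'$ be the closed $1$-neighbourhood of $S$. Let $Q\subset\mathbb R^k$ be a fixed cube containing the $(R+\sqrt{2\Lambda}+1)$-neighbourhood of $B$. Define
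$$W(z,p)=\max_{\varphi\in B}\Big\{v(z,\varphi)-\tfrac12|p-\varphi|^2\Big\},\qquad w(z)=\int_QW(z,p)\,dp,$$
with $w=v$ if $d=1$. Both functions are convex and Lipschitz in $z$. Up to sign $W(z,\cdot)$ is a Moreau envelope, so its gradient is $1$-Lipschitz.

We write $\Delta_hf(z)=f(z+h)+f(z-h)-2f(z)$, always in the variable $z$. For convex $f$ this is a nonnegative, even, convex function of $h$.

**Lemma 3.1.** *For $z\in Z$ and $\varphi\in B$ there is $p$ with $|p-\varphi|\le R$ such that $\Delta_hW(z,p)\ge\Delta_hv(z,\varphi)$ for all $h$. Moreover,*
$$\big(\Delta_hv(z,\varphi)\big)^{(d+1)/2}\lesssim\Delta_hw(z)\qquad(|h|\le1).\tag{3.1}$$

*Proof.* Take a supergradient $y$ of $v(z,\cdot)$ at $\varphi$ with $|y|\le R$, and put $p=\varphi-y$. Then $\varphi$ attains the maximum defining $W(z,p)$. Using the same $\varphi$ at $z\pm h$ proves the first assertion.

The function $g=\Delta_hW(z,\cdot)$ is nonnegative on $\mathbb R^k$ and has a $4$-Lipschitz gradient. Hence $|\nabla g|^2\le8g$, and $\sqrt g$ is $\sqrt2$-Lipschitz. Put $a=\Delta_hv(z,\varphi)\le2\Lambda$. Then $g\ge a/4$ on the ball of radius $\sqrt a/3$ about $p$. This ball lies in $Q$, so $\int_Qg\gtrsim a^{1+k/2}$. ∎

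The next lemma is a form of the monotonicity of saddle functions [16].

**Lemma 3.2.** *Restrict $W$ and $w$ to a line in $Z$, parametrized by arc length $s$. Let $\xi(s,p)$ be the right derivative of $W$ in $s$. Then*
$$(\xi(s,p)-\xi(s',p'))(s-s')\ge-\tfrac14|p-p'|^2.\tag{3.2}$$
*The weak gradient $\nabla_p\xi$ satisfies, for all $s_0$ and $t>0$,*
$$\int_{s_0-t}^{s_0+t}\int_Q|\nabla_p\xi|^2\,dp\,ds\le\frac{\Delta_{4t}w(s_0)}{2t}.\tag{3.3}$$

*Proof.* Let $\varphi$ be the unique maximizer defining $W(s,p)$. Then $y=\varphi-p$ is a supergradient of $v(s,\cdot)$ at $\varphi$ relative to $B$. By the formula for the subdifferential of a maximum, $\xi=\xi(s,p)$ is a subgradient of $v(\cdot,\varphi)$ at $s$. With the same notation at $(s',p')$,
$$v(s',\varphi')\ge v(s',\varphi)-y'\cdot(\varphi-\varphi')\ge v(s,\varphi)+\xi(s'-s)-y'\cdot(\varphi-\varphi').$$
Adding the symmetric inequality gives
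$$(\xi-\xi')(s-s')\ge|\varphi-\varphi'|^2-(p-p')\cdot(\varphi-\varphi')\ge-\tfrac14|p-p'|^2.$$

Inequality (3.2) is preserved by mollification. For a smooth function, taking $(s',p')-(s,p)$ in the direction $(1,-2\nabla_p\xi)$ gives $|\nabla_p\xi|^2\le\partial_s\xi$. Integrate and remove the mollification, using the monotonicity of $\xi$ in $s$. The left side of (3.3) is then at most $w'(s_0+2t)-w'(s_0-2t)$, where $w'$ is the right derivative. By convexity this is at most the right side. ∎

Put $f(z)=w(z)+|z|^2$ and
$$\mathcal M(z,\delta)=\{h:\Delta_hf(z)\le\delta\}.$$
This is a symmetric convex body contained in the ball of radius $\sqrt\delta$.

**Lemma 3.3.** *For $0<\delta\le1$ we have $\int_{S'}|\mathcal M(z,\delta)|^{-2}\,dz\lesssim\delta^{-m}$.*

*Proof.* Let $\|\cdot\|_z$ be the norm with unit ball $\mathcal M=\mathcal M(z,\delta)$. The $\delta$-subdifferential $P$ of $f$ at $z$ has support function
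$$h\mapsto\inf_{t>0}\frac{f(z+th)-f(z)+\delta}{t}.$$
If $\|h\|_z=1$, the sum of its values at $h$ and $-h$ is at least $\delta$. Indeed, the two difference quotients of $f$ have a nonnegative sum, which settles the case where one of the two parameters $t$ is at most $1$. If both exceed $1$, that sum is at least $\Delta_hf(z)=\delta$.

Thus $P-P\supset\delta\mathcal M^\circ$, where $\mathcal M^\circ$ is the polar body. If $\xi_0$ is the centroid of $P$, then $P-P\subset(m+1)(P-\xi_0)$. Hence, with $c=1/(2m+2)$, every $\xi\in\xi_0+c\delta\mathcal M^\circ$ satisfies
$$f(z+h)\ge f(z)+\xi\cdot h-\delta+c\delta\|h\|_z\qquad(h\in Z).\tag{3.4}$$

Let $\mathcal R$ be the closed set of pairs $(z,\xi)$, $z\in S'$, satisfying (3.4). Its projection to the variable $\xi$ has diameter $\lesssim1$. If $(z,\xi)$ and $(z',\xi)$ lie in $\mathcal R$, adding the two inequalities (3.4) gives $\|z'-z\|_z\le2/c$. So the fibre over $\xi$ has measure $\lesssim|\mathcal M(z,\delta)|$ for every $z$ in that fibre. By Fubini's theorem,
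$$1\gtrsim\iint_{\mathcal R}\frac{dz\,d\xi}{|\mathcal M(z,\delta)|}\gtrsim\delta^m\int_{S'}\frac{|\mathcal M(z,\delta)^\circ|}{|\mathcal M(z,\delta)|}\,dz.$$
Finally, $|\mathcal M||\mathcal M^\circ|\gtrsim1$ by John's ellipsoid theorem. ∎

## 4. Three-dimensional objectives

For $d=3$, inequality (3.1) leads only to the Lipschitz bound $N(\varepsilon)\lesssim\varepsilon^{-m}$. We show that, outside a small set, it improves by a squared logarithm. We first prove two planar lemmas, in which all constants are absolute.

**Lemma 4.1.** *Let $p_1,\dots,p_{4^l}\in\mathbb R^2$ satisfy $|p_i-p_{i'}|^2\ge|i-i'|$. Then the union of the discs of radius $2^{l-1}$ about these points has area $\gtrsim(l+1)^24^l$.*

*Proof.* Let $4^l\alpha_l$ be the infimum of this area over all such sequences, so that $\alpha_0=\pi/4$. Fix a sequence and let $\rho(p)=\min_i|p-p_i|$. Let $r=2^j$ with $0\le j<l$, and divide the indices into blocks $I$ of $r^2$ consecutive integers. Define
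$$f_I(p)=\max_i\Big(1-\frac{\operatorname{dist}(i,I)}{8r^2}-\frac{|p-p_i|^2}{r^2}\Big)_+.$$
Then $f_I\ge3/4$ on a set of area at least $\alpha_jr^2$.

Suppose that $f_I(p)>0$. Let $i$ attain the maximum and let $p_{i'}$ be nearest to $p$. Then $\rho(p)<r$ and
$$|p-p_i|^2\le\rho^2+\tfrac18|i-i'|\le\rho^2+\tfrac14(|p-p_i|^2+\rho^2).$$
Hence $|\nabla f_I|\le3\rho/r^2$ almost everywhere. The indices $i$ with $|p-p_i|<r$ differ by less than $4r^2$, so only boundedly many $f_I$ are positive at $p$.

Apply the Sobolev inequality $\|f_I\|_2\lesssim\|\nabla f_I\|_1$ and sum over the $4^l/r^2$ blocks. This gives
$$4^l\sqrt{\alpha_j}\lesssim\int_{\{\rho<2^j\}}2^{-j}\rho\,dp.$$
The sum of the right sides over $j<l$ is at most $2|\{\rho<2^{l-1}\}|$. Therefore $\sum_{j<l}\sqrt{\alpha_j}\lesssim\alpha_l$, and induction gives $\alpha_l\gtrsim(l+1)^2$. ∎

**Lemma 4.2.** *Let $\Sigma_1,\dots,\Sigma_M$ be disjoint subsets of the unit square. Suppose that each is a union of the same number, at most $n^2$, of dyadic squares of side $2^{-n}$. Let $\beta>0$ be their total area, and assume that $b:=1+\log(1/\beta)\le\sqrt n$. Let $u_a\in H^1((0,1)^2)$ equal $1$ on $\Sigma_i$ for $i<a$ and $0$ on $\Sigma_i$ for $i>a$. If $n$ is large enough, then*
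$$\frac1M\sum_{a=1}^M\int|\nabla u_a|^2\gtrsim\frac{n^2}{b}.$$

*Proof.* We show that a typical $u_a$ has energy $\gtrsim n/b$ at each of $\gtrsim n$ scales.

*Step 1: the density changes rarely.* Let $\pi$ be the uniform probability on $\bigcup\Sigma_a$. Put $g(A)=\pi(A)/|A|$ for dyadic squares $A$. Let $Q_j(x)$ be the square of side $2^{-j}$ containing $x$, and let $g_j(x)=g(Q_j(x))$. Under Lebesgue measure $(g_j)$ is a martingale with $g_0=1$, $0\le g_j\le1/\beta$ and $g_{j+1}\le4g_j$.

Consider the $O(b)$ intervals $[2^l,2^{l+1}]$ with $-6\le l\le\log_2(1/\beta)$. By Doob's upcrossing inequality, the Lebesgue mean number of upcrossings of such an interval is at most $2^{-l}$. Since $g_0=1$, the mean number of downcrossings is at most $2^{1-l}$. When an upcrossing is completed, $g_j\le2^{l+3}$. Hence the total number $U(x)$ of upcrossings of all these intervals satisfies
$$\int U\,d\pi\lesssim b.$$

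Call $j$ *steep for $x$* if $g_j(x)\ge2^{-6}$ and $g_{j+i}(x)\ge2^{i+1}g_j(x)$ for some $i\ge1$. In that case at least $i$ upcrossings are completed at times in $(j,j+i]$. Take the first steep $j$, discard $j,\dots,j+i-1$, and repeat. This shows that at most $U(x)$ integers are steep for $x$.

*Step 2: choice of squares.* Fix a small absolute constant $\gamma>0$, to be specified in Step 3, and an integer $\nu$ with $2^{-\nu}\le\gamma$. Let $\gamma'>0$ be small in terms of $\gamma$. Define $q$ by $2^q\le\gamma'n/b<2^{q+1}$. For large $n$ we have $q\ge\nu$.

Let $A$ have side $2^{-j}$ and $g(A)\ge2^{-5}$. Choose $l$ with $2^{l+1}\le g(A)<2^{l+2}$. A *hole* of $A$ is a maximal dyadic subsquare $H$ with $g(H)\le2^l$ and side at least $2^{-j-q}$. Let $\pi_A$ be $\pi$ conditioned on $A$, and put
$$\kappa(A)=\sum_{H\text{ hole}}\frac{\operatorname{side}H}{\operatorname{side}A}+2^q\pi_A\{x:j+q\text{ is steep for }x\}+\pi_A\{g_{j+q}\ge4g(A)\}.$$
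We claim that, summing over all such squares of all sizes,
$$\sum_A\pi(A)\kappa(A)\lesssim2^qb.\tag{4.1}$$
A hole $H$ lying $i\le q$ generations below $A$ contributes at most $2^{l+2+i}|H|$, and a downcrossing of $[2^l,2^{l+1}]$ is completed at $H$. Summing over $i$, then $H$, then $l$, bounds the first term by $O(2^qb)$. The second term contributes at most $2^q\int U\,d\pi$. In the event defining the third term, an upcrossing is completed in $(j,j+q]$, so that term contributes at most $q\int U\,d\pi$. This proves (4.1).

Choose $x$ according to $\pi$ and, independently, $j$ uniformly in $\{0,\dots,\lfloor n/2\rfloor\}$. Put $A=Q_j(x)$, and let $a$ be the index with $x\in\Sigma_a$. By (4.1) and the choice of $\gamma'$, with probability at least $15/16$ we have $g(A)\ge2^{-5}$ and $\kappa(A)\le\gamma$. For such $A$ and every $i$,
$$\pi_A(\Sigma_i)\le32\,n^2\exp(\sqrt n)\,2^{-n}\le\gamma2^{-q}.$$
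Given such an $A$, with probability at least $1/2-2\gamma$ we therefore have
$$\pi_A\Big(\bigcup_{i<a}\Sigma_i\Big)\ge\frac14,\qquad\pi_A\Big(\bigcup_{i>a}\Sigma_i\Big)\ge\frac14.\tag{4.2}$$
Call $(x,j)$ *good* if all these conditions hold. This has probability at least $1/4$.

*Step 3: energy at one scale.* We show that, for a good pair and $u=u_a$,
$$\int_{Q_j(x)\setminus Q_{j+\nu}(x)}|\nabla u|^2\ge\gamma^32^q.\tag{4.3}$$
Suppose not. Divide $A$ into $2^q\times2^q$ dyadic cells. Call a point of $A$ *exceptional* if it lies in $\Sigma_a$ or if $j+q$ is steep for it. These points have $\pi_A$-measure at most $2\gamma2^{-q}$. Delete, in order:

1. the cells contained in a hole or in $Q_{j+\nu}(x)$;
2. the remaining cells $P$ with $\int_P|\nabla u|^2>\gamma^2$;
3. the remaining cells in which more than half of the $\pi$-mass is exceptional.

The first group meets at most $2\gamma2^q$ rows. The second has at most $\gamma2^q$ cells. A cell outside the holes has $\pi_A$-measure at least $4^{-q-1}$, so the third group has at most $16\gamma2^q$ cells. Thus all but a fraction $19\gamma$ of the rows are intact, and the same holds for columns.

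Let $P$ be an undeleted cell. Let $\mu$ be the restriction of $\pi_P$ to the nonexceptional points, so that $\mu(P)\ge1/2$. By the definition of steepness, $\mu(P')\le2^{1-i}$ for each square $P'$ lying $i$ generations below $P$. By Poincaré's inequality, the means of $u$ over $P'$ and over a child of $P'$ differ by $O(\|\nabla u\|_{L^2(P')})$. Write $u_P$ for the mean over $P$. Telescoping and the Cauchy–Schwarz inequality give
$$\int|u-u_P|\,d\mu\lesssim\sum_{i\ge0}\sum_{P'}\mu(P')\|\nabla u\|_{L^2(P')}\lesssim\sum_{i\ge0}2^{-i/2}\gamma\lesssim\gamma.\tag{4.4}$$

Since $u\in\{0,1\}$ $\mu$-almost everywhere, $u_P$ is within $O(\gamma)$ of $0$ or of $1$. The means over adjacent undeleted cells differ by $O(\gamma)$, again by Poincaré's inequality. An intact column meets every intact row. So, for small $\gamma$, the means over all cells in intact rows are close to the same value, say $0$.

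By (4.4), the part of $\{u=1\}$ in intact rows has $\pi_A$-measure $O(\gamma)$. By the third term of $\kappa(A)$, the other rows have total $\pi_A$-measure at most $4\cdot19\gamma+\gamma$. For small $\gamma$ this contradicts (4.2), which proves (4.3).

*Step 4: summation.* For fixed $x$, each point lies in at most $\nu$ of the sets $Q_j(x)\setminus Q_{j+\nu}(x)$. Sum (4.3) over good $j$ and integrate with respect to $\pi$. Since $a$ is uniformly distributed, the mean energy is $\gtrsim n2^q\gtrsim n^2/b$. ∎

**Proposition 4.3.** *Let $d=3$, let $\varepsilon$ be small, let $\theta\in Z$ be a unit vector and let $0<t\le1$. Put*
$$E=\{z\in S':\max_{\varphi\in B}\Delta_{t\theta}v(z,\varphi)\ge\varepsilon\}.$$

(i) *We have $|E|\lesssim t^2/\Theta_3(\varepsilon)$.*

(ii) *If $t^2\le\Theta_3(\varepsilon)$ and $\lambda\ge1$, then*
$$|\{z\in E:\Delta_{4t\theta}w(z)\le\Theta_3(\varepsilon)/\lambda\}|\lesssim\exp(-c\lambda^{1/6}).$$

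*Proof.* By Fubini's theorem it suffices to bound the length of the trace $E'$ of the set in question on a line parallel to $\theta$. We use the notation of Lemma 3.2 and put $J=\log(1/\varepsilon)$ and $\eta=\varepsilon/t$. We may assume that $E'\ne\emptyset$, so $\eta\le2\Lambda$.

Take a maximal $8t$-separated subset of $E'$. For each of its points $s$, Lemma 3.1 gives $p$ within distance $R$ of $B$ such that $\xi(s+t,p)-\xi(s-t,p)\ge\eta$. Hence, for some integer $l$,
$$\xi(s-t,p)\le(l-1)\eta/4,\qquad\xi(s+t,p)\ge(l+2)\eta/4.$$
There are $O(1/\eta)$ possible values of $l$. Keep the most frequent one, with points $s_1<\dots<s_I$ and corresponding $p_1,\dots,p_I$. Then
$$|E'|\lesssim tI/\eta=\varepsilon I/\eta^2.\tag{4.5}$$

Let $u(s,p)$ be the truncation of $4\xi(s,p)/\eta-l$ to $[0,1]$. By (3.2),
$$u(s,p)=\begin{cases}1&\text{if }|p-p_i|^2<\eta(s-s_i-t),\\0&\text{if }|p-p_i|^2<\eta(s_i-t-s).\end{cases}\tag{4.6}$$
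For $i<i'$, evaluating at $s=(s_i+s_{i'})/2$ and $p=p_{i'}$ shows that
$$|p_i-p_{i'}|^2\ge\varepsilon|i-i'|.\tag{4.7}$$

(i) The points $p_i$ lie in a bounded set, so $\varepsilon I\lesssim1$. Apply Lemma 4.1 to the points $p_i/\sqrt\varepsilon$, keeping the largest possible power of $4$ of consecutive indices. It gives $\varepsilon I\log^2I\lesssim1$, whence $I\lesssim1/(\varepsilon J^2)$. Now use (4.5).

(ii) Since $E'\neq\emptyset$, inequality (3.1) gives $\lambda\lesssim J^2$. We may therefore assume that $|E'|\ge\exp(-J^{1/3})$. As $\eta\ge1/J$, inequality (4.5) yields
$$\varepsilon IJ^2\gtrsim|E'|,\tag{4.8}$$
and in particular $I\ge\varepsilon^{-3/4}$.

Choose $j$ with $4^j\le\varepsilon^{-1/2}<4^{j+1}$, and put $r=2^j\sqrt\varepsilon$. Divide the indices into consecutive blocks of length $4^j$, and keep every fifth complete block. By (4.7), points of different kept blocks are more than $2r$ apart. Let $n$ be the first generation in which the dyadic subsquares of $Q$ have diameter at most $r/2$. Then $n\asymp J$.

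By Lemma 4.1, the $r/2$-neighbourhood of the points of each block meets $\gtrsim J^2$ of these squares. For each kept block select the same number of them, at most $n^2$ and $\gtrsim J^2$. Their unions are disjoint sets $\Sigma_a$, each within distance $r$ of the points of its block. By (4.8), their total area relative to $Q$ satisfies
$$\beta\gtrsim I4^{-j}J^2r^2=\varepsilon IJ^2\gtrsim|E'|.$$
In particular, $1+\log(1/\beta)\le\sqrt n$.

Take an index $i$ in the $a$-th kept block. By (3.3) there is $s\in(s_i-t,s_i+t)$ such that $u_a=u(s,\cdot)$ belongs to $H^1(Q)$ and
$$\int_Q|\nabla u_a|^2\le\frac{4\Delta_{4t}w(s_i)}{\eta^2t^2}\le\frac{4J^2}{\lambda}.$$
By (4.6), $u_a=1$ on the earlier sets $\Sigma_{a'}$ and $u_a=0$ on the later ones. The Dirichlet integral is scale invariant in the plane, so Lemma 4.2 gives $\lambda\lesssim1+\log(1/\beta)$. Hence $|E'|\lesssim\beta\lesssim\exp(-c\lambda)$. ∎

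## 5. Lagrangian duality

We now prove the main result.

**Theorem 5.1.** *Let $(F,G)$ be nearly $(K\times C)$-convexlike, let $F(X)$ be bounded and let $S\subset\Omega$ be compact. Then, for all small $\varepsilon>0$,*
$$N(\varepsilon)\lesssim\Theta_d(\varepsilon)^{-m/2}.$$
*The multipliers can be chosen so that all their values are of the form $\sigma_A-\sigma_{A'}$ with $A,A'$ compact and convex.*

*Proof.* Consider the symmetric convex bodies
$$\mathcal D(z)=\{h:|h|\le1,\ \Delta_hv(z,\varphi)\le\varepsilon\text{ for all }\varphi\in B\}.$$
Each contains a ball of radius $\gtrsim\varepsilon$. On $z+\mathcal D(z)$, the function $v(\cdot,\varphi)$ exceeds any of its supporting affine functions at $z$ by at most $\varepsilon$.

*Step 1: one multiplier serves each region.* Let $z_0\in S$. Take a finite smooth partition of unity $(\chi_i)$ on $B$, with $\chi_i$ supported within distance $\varepsilon/(2R)$ of a point $\varphi_i\in B$. Let $-\psi_i$ be a subgradient of $v(\cdot,\varphi_i)$ at $z_0$, and put $Tu=\sum_i\psi_i(u)\chi_i$. Then $T\in\mathscr L_+(Z,\mathcal Y)$. Its values are differences of smooth concave functions, hence of the required form.

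Let $z\in S\cap(z_0+\mathcal D(z_0))$, $y\in F(x)$ and $u\in G(x)$. By (2.1),
$$\varphi_i(y)+\psi_i(u-z)\ge v(z_0,\varphi_i)-\psi_i(z-z_0)\ge v(z,\varphi_i)-\varepsilon.$$
Replacing $\varphi_i$ by a point $\varphi$ of the support of $\chi_i$ in the outer terms costs at most $\varepsilon$. Multiplying by $\chi_i(\varphi)$ and summing shows that $T$ is a $2\varepsilon$-multiplier for $(\mathrm P_z)$.

*Step 2: counting regions.* On $z+\frac12\mathcal D(z)$ the excess over a supporting affine function at $z$ is at most $\varepsilon/2$. So $z'\in z+\frac14\mathcal D(z)$ implies $\frac14\mathcal D(z)\subset\mathcal D(z')$. Applying this twice gives
$$\tfrac14\mathcal D(z)\subset\mathcal D(z')\subset4\mathcal D(z)\qquad\text{for }z'\in z+\tfrac1{16}\mathcal D(z).\tag{5.1}$$
Choose a maximal family of points $z_a\in S$ for which the sets $z_a+\frac1{17}\mathcal D(z_a)$ are disjoint. For $z\in S$, the set $z+\frac1{17}\mathcal D(z)$ meets one of them. Then $\mathcal D(z)\subset16\mathcal D(z_a)$ by (5.1), and so $z\in z_a+\mathcal D(z_a)$. Also by (5.1), the integral of $1/|\mathcal D(z)|$ over each of the disjoint sets is at least $68^{-m}$. By Step 1,
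$$N(2\varepsilon)\lesssim\int_{S'}\frac{dz}{|\mathcal D(z)|}.\tag{5.2}$$

For $d\ge4$ the theorem follows, since $|\mathcal D(z)|\gtrsim\varepsilon^m$. For $d\le2$, inequality (3.1) gives $\mathcal M(z,c\Theta_d(\varepsilon))\subset\mathcal D(z)$, and we conclude by Lemma 3.3 and the Cauchy–Schwarz inequality.

*Step 3: the case $d=3$.* Put $\Theta=\Theta_3(\varepsilon)$. We claim that, for $\lambda\ge1$,
$$|\{z\in S':\mathcal M(z,\Theta/\lambda)\not\subset16\mathcal D(z)\}|\lesssim\lambda^{-2m-2}.\tag{5.3}$$
Put $\rho=\sqrt{\Theta/\lambda}$, $\alpha=\lambda^{-m-1}$ and $\mathcal M=\mathcal M(z,\rho^2)$. Since $w$ is convex and Lipschitz, integration along lines gives
$$\int_{S'}\Delta_hf\,dz\lesssim|h|^2.\tag{5.4}$$
Apply Markov's inequality with $h$ equal to $\sqrt m\,\alpha\rho$ times each coordinate vector. Outside a set of measure $O(\alpha^2)$, the body $\mathcal M$ contains the ball of radius $\alpha\rho$. It always lies in the ball of radius $\rho$.

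Fix a symmetric $\alpha/4$-net of the unit sphere, with $O(\alpha^{1-m})$ elements. For $z$ as above, let $t_\theta\theta$ be the boundary point of $\mathcal M$ in the net direction $\theta$. These points form a $1/2$-net of $\partial\mathcal M$ in the norm of $\mathcal M$, so their convex hull contains $\frac12\mathcal M$.

If $\mathcal M\not\subset16\mathcal D(z)$, then $t_\theta\theta\notin8\mathcal D(z)$ for some $\theta$. Take a power of two $t\in(t_\theta/8,t_\theta/4]$. Then $t\theta\notin\mathcal D(z)$, $t^2\le\Theta$ and $\Delta_{4t\theta}w(z)\le\Theta/\lambda$. Thus $z$ belongs to the set in Proposition 4.3(ii). There are $O(\alpha^{-m})$ possible pairs $(\theta,t)$. The left side of (5.3) is therefore $\lesssim\alpha^2+\alpha^{-m}\exp(-c\lambda^{1/6})$, which proves the claim.

Let $\lambda(z)$ be the least $\lambda\in\{1,2,4,\dots\}$ with $\mathcal M(z,\Theta/\lambda)\subset16\mathcal D(z)$. By (5.3), $\int_{S'}\lambda(z)^{2m}dz\lesssim1$. By convexity, $\mathcal M(z,\Theta)\subset16\lambda(z)\mathcal D(z)$. Hence (5.2) and Lemma 3.3 give
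$$N(2\varepsilon)\lesssim\Big(\int_{S'}\lambda(z)^{2m}dz\Big)^{1/2}\Big(\int_{S'}|\mathcal M(z,\Theta)|^{-2}dz\Big)^{1/2}\lesssim\Theta^{-m/2}.\qquad∎$$

We next show that this order is attained.

**Theorem 5.2.** *Fix $d,m,K$ and $e$. Let $C=\mathbb R^m_+$, $X=[-1,2]^m$, $G(x)=\{x\}$ and $S=[0,1]^m$. For every small $\varepsilon>0$ there is a map $F$ with nonempty values and compact convex graph, bounded independently of $\varepsilon$, for which*
$$N(\varepsilon)\gtrsim\Theta_d(\varepsilon)^{-m/2}.$$

*Proof.* We first construct $U:\mathbb R\times\mathbb R^k\to\mathbb R$ with two properties.

(a) The function $U(s,p)$ is convex in $s$. On bounded sets, $U$ is bounded and Lipschitz and $\nabla_pU$ is Lipschitz in $p$, all uniformly in $\varepsilon$.

(b) With $t=c_1\sqrt{\Theta_d(\varepsilon)}$, for every $s\in[0,1]$ there is $p\in[0,1]^k$ with $\Delta_tU(s,p)\ge3\varepsilon$.

For $d=1$ take $U=s^2$.

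For $d=2$ put $\eta=(3\varepsilon)^{1/4}$. Let $\Pi(0)=\Pi'(0)=0$, with $\Pi''=\eta^{-2}$ on $\eta\mathbb Z+[0,\eta^3]$ and $\Pi''=0$ elsewhere. Take $U(s,p)=\Pi(s-\eta p)$. Property (a) holds because $|\Pi'(s)|\le|s|+\eta$ and $0\le U_{pp}\le1$. Given $s$, choose $p\in[0,1]$ with $s-\eta p\in\eta\mathbb Z$. Then $\Delta_{2\eta^3}U(s,p)\ge\eta^4$, which is (b).

For $d=3$ let $n$ be the largest integer with $4^{-n}/n^2\ge3\varepsilon$. List the numbers $\sum_{i=1}^na_i4^{-i}$, $a_i\in\{0,1\}$, as $x_0<\dots<x_{2^n-1}$, and put $\gamma_a=x_{a+1}-x_a$. There are $2^{i-1}$ consecutive pairs that first differ in the $i$-th digit, and for them $\gamma_a\le4^{-i}$. Hence $\sum_a\sqrt{\gamma_a}\le n/2$, and we can choose nodes $r_a\in[0,1]$ with $r_{a+1}-r_a=\sqrt{\gamma_a}/n$.

Let $(\chi_a)$ be a smooth partition of unity on $\mathbb R$ with $\chi_a(r_a)=1$. We take it constant beyond the extreme nodes, and let it pass from $\chi_a$ to $\chi_{a+1}$ on $[r_a,r_{a+1}]$ by a rescaled copy of one fixed smooth step. Define
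$$U(s,p)=\frac1n\sum_{j=0}^{n-1}\sum_{a,b}\chi_a(p_1)\chi_b(p_2)\max\Big\{\Big|s-\frac jn\Big|,\frac{x_a+2x_b}{n}\Big\}.$$
This function is convex and $1$-Lipschitz in $s$. For each $s$, at most two of the inner sums depend on $p$. On a rectangle of the grid, an inner sum interpolates four values. Their first differences are $O(\gamma_a/n)$ and $O(\gamma_b/n)$, and their mixed difference is $O(\min(\gamma_a,\gamma_b)/n)$. So the first and second derivatives of an inner sum in $p$ are $O(n)$, and (a) follows.

At $p=(r_a,r_b)$, the slope of $U$ jumps by at least $1/n$ at $s=(j+x_a+2x_b)/n$. These points run through all multiples of $\tau=4^{-n}/n$ in $[0,1)$. Thus $\max_p\Delta_{2\tau}U(s,p)\ge\tau/n\ge3\varepsilon$ for $s\in[0,1]$. Since $\tau\asymp\varepsilon\log(1/\varepsilon)$, this is (b).

For $d\ge4$ use base $8$ in place of base $4$, with $n$ the largest integer such that $8^{-n}\ge3\varepsilon$. Now $\sum_a\sqrt{\gamma_a}\le2$, so we may take $r_{a+1}-r_a=\sqrt{\gamma_a}/2$. Put
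$$U(s,p)=\sum_{a,b,g}\chi_a(p_1)\chi_b(p_2)\chi_g(p_3)\,|s-x_a-2x_b-4x_g|.$$
The same interpolation estimate gives (a). Every multiple of $8^{-n}$ in $[0,1)$ is a point where the slope jumps by $2$ for some $p$, which gives (b).

We now build the problem. Fix an affine change of the variable $p$ that carries a cube inside $B$ onto $[0,1]^k$, and so regard $U$ as a function of $(s,\varphi)$. By (a), for a large constant $\Lambda_0$ the function
$$v_0(x,\varphi)=\sum_{i=1}^m\big(U(x_i,\varphi)-\Lambda_0x_i\big)-\Lambda_0|\varphi|^2$$
is concave in $\varphi\in B$, and convex and nonincreasing in $x\in X$. Define
$$F(x)=\{y\in Y:|y|\le R,\ \varphi(y)\ge v_0(x,\varphi)\text{ for all }\varphi\in B\}.$$
This map has a compact convex graph. For large $R$, independent of $\varepsilon$, the set $F(x)$ contains all tangent affine functions of $v_0(x,\cdot)$. Therefore $\sigma_{F(x)}=v_0(x,\cdot)$, and $\sigma_{V(z)}=v_0(z,\cdot)$ for $z\in X$.

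Suppose that $T$ is an $\varepsilon$-multiplier at both $z+h\in S$ and $z-h\in S$. Since $\Phi(T,\cdot)$ is affine, weak duality gives $\Delta_hv_0(z,\varphi)\le2\varepsilon$ for all $\varphi$. By (b), $|h_i|<t$ for every $i$. Thus the right-hand sides served by one multiplier lie in a cube of side $2t$, and $N(\varepsilon)\ge(2t)^{-m}$. ∎

**Remark 5.3.** The lower bound does not use the continuity of the values of $T$. It remains true if multipliers may depend on $\varphi$ in an arbitrary way.

## 6. Exact multipliers and approximate saddle points

The estimates above also give a set-valued counterpart of Alexandrov's theorem. Its first assertion is a qualitative statement of the kind studied in [5, 13, 14]; our contribution is the rates.

**Theorem 6.1.** *Under the assumptions of Theorem 5.1, let $d\in\{2,3\}$. For almost every $z\in S$ the problem $(\mathrm P_z)$ has a unique $0$-multiplier $T_z$. For small $t>0$,*
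$$\int_S\sup_{|h|\le t}\big\|\sigma_{V(z+h)}-\sigma_{V(z)}+T_zh\big\|\,dz\lesssim\begin{cases}t^{4/3},&d=2,\\ t/\log(1/t),&d=3.\end{cases}$$
*For each small $t$, one of the problems in Theorem 5.2 attains this order.*

*Proof.* Let $\omega(z,t)=\max\{\Delta_hv(z,\varphi):|h|\le t,\ \varphi\in B\}$, so that $\omega\le2\Lambda t$. By convexity in $h$, it is bounded by the second differences with step $\sqrt m\,t$ in the coordinate directions. Use (3.1) and (5.4) if $d=2$, and Proposition 4.3(i) if $d=3$. For small $\varepsilon$ we get
$$|\{z\in S:\omega(z,t)\ge\varepsilon\}|\lesssim\min\{1,t^2/\Theta_d(\varepsilon)\}.\tag{6.1}$$
Thus $\omega(z,t)/t\to0$ in measure as $t\to0$. The quotient is monotone in $t$, so it tends to zero almost everywhere.

At such a point $z$, all functions $v(\cdot,\varphi)$ are differentiable, uniformly in $\varphi$. Hence $(T_zh)(\varphi)=-\nabla_zv(z,\varphi)\cdot h$ is continuous in $\varphi$. By (2.1), $T_z$ is a $0$-multiplier. It is unique, because every $0$-multiplier yields a subgradient of each $v(\cdot,\varphi)$ at $z$.

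The integrand in the theorem lies between $\omega(z,t)/2$ and $\omega(z,t)$. Integrating (6.1) over $0<\varepsilon\le2\Lambda t$ gives the upper bounds. The lower bounds follow from property (b) in the proof of Theorem 5.2. ∎

Finally we return to the solutions considered in [12]. A point $\bar x\in M(z)$ is a *$\delta$-$l$-weak minimal solution* if, for $x\in M(z)$, the relation $F(x)+\delta e<^lF(\bar x)$ implies $F(\bar x)<^lF(x)+\delta e$.

**Theorem 6.2.** *Under the assumptions of Section 2, let $z\in\Omega$, $\bar x\in M(z)$ and $\delta\ge0$, and let $T$ be an $\varepsilon$-multiplier for $(\mathrm P_z)$. Consider the conditions*
$$L(\bar x,T',z)(\varphi)\le L(x,T,z)(\varphi)+\varepsilon+\delta\qquad(x\in X,\ T'\in\mathscr L_+(Z,\mathcal Y)),$$
$$0\le T(z-u)(\varphi)\le\varepsilon+\delta\qquad(u\in G(\bar x)\cap(z-C)).$$

(i) *They hold for some $\varphi\in B$ if $\bar x$ is a $\delta$-$l$-weak minimal solution and $F(\bar x)$ has a strong minimum.*

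(ii) *They hold for every $\varphi\in B$ if $F(\bar x)\le^lF(x)+\delta e$ for all $x\in M(z)$.*

*Proof.* Suppose that $\sigma_{F(\bar x)}(\varphi)\le\sigma_{V(z)}(\varphi)+\delta$. Then, at this $\varphi$,
$$L(\bar x,T',z)\le\sigma_{F(\bar x)}\le\Phi(T,z)+\varepsilon+\delta\le L(x,T,z)+\varepsilon+\delta.$$
This is the first condition, and taking $x=\bar x$ gives the second. In case (ii) the supposition holds for every $\varphi$.

In case (i) let $\hat y$ be the strong minimum. Suppose that $\hat y-\delta e\in y+\operatorname{int}K$ for some $y\in F(x)$ with $x\in M(z)$. Then $F(x)+\delta e<^lF(\bar x)$, so minimality gives $y+\delta e\in\hat y+\operatorname{int}K$, which is impossible. Thus $\hat y-\delta e$ lies outside the open convex set $V(z)+\operatorname{int}K$. Separation gives the required $\varphi$. ∎

Hence the finite family of Theorem 5.1 serves all these solutions, for all $z\in S$, simultaneously.

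## 7. Conclusions

For bounded nearly convexlike problems in finite dimensions, we have determined the worst-case number of linear multipliers needed to recover the optimal value set up to $\varepsilon$ on a compact set of Slater points. The result holds for all $d$ and $m$ and needs no strong minimum. It concerns the value set, and does not provide a $Y$-valued multiplier for every $l$-weak minimal solution. For $d=3$ we obtained the rate $t/\log(1/t)$ in the mean. We leave open whether it also holds at almost every individual right-hand side.
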